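# Time-Delay Systems with Discrete and Distributed Delays: When Forward Completeness Implies Bounded Reachability Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A locally Lipschitz system with inputs and finitely many constant pointwise delays has bounded reachability sets as soon as it is forward complete for essentially bounded initial conditions. This paper asks which linear, time-invariant distributed delays preserve this implication when the nonlinearity is left arbitrary. For piecewise smooth kernels, a rank condition on the jumps of the kernel is shown to be sufficient. For truncated analytic kernels obeying a growth condition in the complex plane, such as gamma, Gaussian and rational kernels, the same condition is also necessary. With one scalar kernel of the latter type, the implication holds for every nonlinearity if and only if the kernel is an exponential polynomial or its truncation point differs from all the pointwise delays. The positive results require no convexity, affinity or weak-* continuity of the dynamics.

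## I. Introduction

### A. Forward Completeness under Mixed Delays

A system is forward complete (FC) if all its solutions exist for all future times. It has bounded reachability sets (BRS) if, in addition, bounded sets of initial conditions and inputs generate solutions that are uniformly bounded on compact time intervals. BRS is a hypothesis of the superposition theorems for input-to-state stability [1], [2], and it makes global asymptotic stability of a time-invariant delay system uniform [3]. Lyapunov characterizations of BRS and related properties are given in [4], [5].

For locally Lipschitz ordinary differential equations with inputs, FC implies BRS [6, Proposition 5.1]. For delay systems with continuous initial conditions, it does not [7]. The implication was recovered in [8] for constant pointwise delays, by requiring FC for all essentially bounded initial conditions. The proof in [8] treats the delayed values as inputs of a delay-free system, and the case of distributed delays is posed there as an open problem.

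The closest result on that problem is due to Haimovich and Mancilla-Aguilar [9]. They prove that FC implies BRS under conditions that make solutions depend weak-* continuously on the initial history. They verify these conditions for input-free systems whose distributed terms are linear and whose dynamics are affine in the pointwise delayed values. Systems with inputs, weaker conditions and conditions of a different nature are left in [9] for future research.

Weak-* continuity is lost in general when an input or a pointwise delayed value enters nonlinearly. The results of [6], [8] nevertheless impose no structure on the nonlinearity. It is therefore natural to fix the delays and ask whether FC implies BRS *for every* nonlinearity. Consider, for instance,

$$\dot x(t)=g\Big(t,\,x(t),\,x(t-\sigma),\,\int_0^h \frac{x(t-s)}{1+s}\,ds,\,u(t)\Big),\tag{1}$$

with $\sigma,h>0$. It will be shown that if $\sigma\ne h$, every FC system of the form (1) has BRS. If $\sigma=h$, there is a smooth, time-invariant, input-free system of this form that is FC and lacks BRS.

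The contributions, all for constant delays and linear time-invariant distributed terms, are as follows.

1. For piecewise smooth matrix kernels, an algebraic rank condition is shown to ensure that FC implies BRS for all locally Lipschitz time-varying systems with inputs (Theorem III.7).
2. For truncated analytic kernels that are *tame* in the sense of Definition II.6, the condition is shown to be necessary as well (Theorem III.8).
3. For arbitrary integrable kernels, one sufficient and one necessary condition are given, each involving only the delay operator (Propositions III.2 and III.5).

The positive results turn an unbounded sequence of solutions into one solution with finite escape time. In finite dimension this is done by solving backward in time, an idea of [6] developed into the infinite-time relaxation theorem of [10]. A distributed delay obstructs this argument, because each approximation error is remembered up to the escape time. The new ingredient is to use the remote part of the initial history as a control that erases this memory. A pointwise delay located at the truncation point of the kernel observes precisely that part of the history, which explains the behavior of (1).

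Section II describes the systems and the algebraic conditions. Section III contains the results and Section IV the conclusions. Two proofs that concern only the delay operator are given in the Appendix.

### B. Notation

The Euclidean norm and its induced matrix norm are denoted by $|\cdot|$. The essential supremum norm is $\|\cdot\|$, or $\|\cdot\|_I$ when restricted to a set $I$, and $\|\cdot\|_1$ is the $L^1$ norm. Weak-* convergence in $L^\infty$ is written $\rightharpoonup$. The indicator function of $I$ is $1_I$, the Dirac mass at $s$ is $\delta_s$, and $D$ denotes differentiation in the sense of distributions. Identities between measurable functions hold almost everywhere.

The field of real formal series $\sum_{q\le q_0}a_q\lambda^q$ is denoted by $\mathbb F$. It contains the field $\mathbb R(\lambda)$ of rational functions, through expansion at infinity. A subspace of $\mathbb F^p$ is *rational* if it has a basis in $\mathbb R(\lambda)^p$. An *exponential polynomial* is a solution of $\chi(D)k=0$ for some nonzero polynomial $\chi$.

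## II. System, Delay Measures and Symbols

### A. Time-delay Systems with Inputs

Let $0=\tau_0<\tau_1<\dots<\tau_\ell=\tau$. A *delay measure* is a $p\times d$ matrix measure

$$\mu=\mu_{\rm p}+K(s)\,ds,\qquad \mu_{\rm p}=\sum_{i=1}^\ell C_i\delta_{\tau_i},$$

where $K$ is integrable and vanishes outside $(0,\tau)$. Some of the matrices $C_i$ may be zero. Thus

$$(\mu*v)(t)=\sum_{i=1}^\ell C_iv(t-\tau_i)+\int_0^\tau K(s)v(t-s)\,ds .$$

For $n\ge d$, let $\Pi:\mathbb R^n\to\mathbb R^d$ select the first $d$ components. The systems considered are

$$\begin{aligned}&\dot x(t)=g\big(t,x(t),(\mu*v)(t),u(t)\big),\qquad x(t_0)=\xi\in\mathbb R^n,\\ &v(t)=\Pi x(t)\ \text{ for } t\ge t_0,\qquad v(t)=\phi(t-t_0)\ \text{ for } t<t_0,\end{aligned}\tag{2}$$

with $t_0\ge0$, $\phi\in L^\infty([-\tau,0],\mathbb R^d)$, and a locally essentially bounded input $u$ of any finite dimension. The following is assumed throughout.

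**Assumption II.1.** The function $g$ is measurable in $t$ and continuous in its other arguments. For each $R>0$ there is $L$ such that, for almost all $t\in[0,R]$ and all $x,x',y,y',u$ of norm at most $R$,

$$|g(t,x,y,u)|\le L,\qquad |g(t,x,y,u)-g(t,x',y',u)|\le L\max\{|x-x'|,|y-y'|\}.$$

For each fixed input, (2) is covered by [9, Section II]. Hence maximal solutions exist and are unique, and a maximal solution with finite existence time is unbounded.

**Definition II.2.** System (2) is FC if all its maximal solutions are defined on $[t_0,\infty)$. It has BRS if it is FC and, for all $T>t_0\ge0$ and $R>0$,

$$\sup\{|x(t)|:\ t\in[t_0,T],\ |\xi|\le R,\ \|\phi\|\le R,\ \|u\|\le R\}<\infty .$$

It has *BRS for continuous initial conditions* if both requirements hold for continuous $\phi$ with $\phi(0)=\Pi\xi$.

**Definition II.3.** A delay measure $\mu$ is *admissible* if, for every $n\ge d$ and every $g$ satisfying Assumption II.1, system (2) has BRS whenever it is FC.

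### B. Symbols and the Rank Condition

**Definition II.4.** A delay measure is *piecewise smooth* if $K$ is $C^\infty$ on each $(\tau_{i-1},\tau_i)$ and each derivative $K^{(q)}$, $q\ge0$, has finite one-sided limits at $\tau_1,\dots,\tau_\ell$ and is $O(s^{-M_q})$ as $s\to0^+$ for some $M_q$.

Suppose that near a point $h$ a distribution equals a finite sum $\sum_qa_qD^q\delta_h$ plus a function $f$ that is smooth up to $h$ from both sides. Its *symbol at $h$* is

$$\sum_qa_q\lambda^q+\sum_{q\ge0}\big[f^{(q)}(h^+)-f^{(q)}(h^-)\big]\lambda^{-q-1}.$$

By the jump formula, differentiation multiplies the symbol by $\lambda$. The symbol of a piecewise smooth $\mu$ at $\tau_i$ is

$$J_i(\lambda)=C_i+\sum_{q\ge0}\big[K^{(q)}(\tau_i^+)-K^{(q)}(\tau_i^-)\big]\lambda^{-q-1}.$$

Set $J=[J_1\ \cdots\ J_\ell]\in\mathbb F^{p\times \ell d}$. A *relation* is a polynomial row vector $\pi$ such that $\pi(D)\mu=0$ on $(0,\infty)$. Every relation satisfies $\pi J=0$.

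**Definition II.5.** A piecewise smooth $\mu$ satisfies the *rank condition* if the left null space of $J$ over $\mathbb F$ is spanned by relations.

The condition holds, in particular, in the following two cases.

- *$J$ has full row rank.* This occurs when $\mu*v$ consists of values $v(t-\sigma_a)$ and integrals $\int_0^{h_b}k_b(s)v(t-s)ds$, where all the numbers $\sigma_a,h_b$ are distinct and each scalar kernel $k_b\in C^\infty[0,h_b]$ has a nonzero Taylor series at $h_b$. Indeed, $J$ is then block diagonal with invertible blocks.
- *$K$ is piecewise an exponential polynomial,* with arbitrary $C_i$. Then $\chi(D)\mu=\sum_{i\ge1}P_i(D)\delta_{\tau_i}$ on $(0,\infty)$ for some scalar polynomial $\chi\neq0$, with $P_i=\chi J_i$ polynomial. The left null space of $J$ is thus spanned by polynomial rows $\pi$, and each $\chi\pi$ is a relation.

### C. Truncated Analytic Kernels

**Definition II.6.** A real matrix function $K$ on $(0,h]$ is *tame* if:

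a) there is $\alpha\in(0,\pi/2)$ such that, for each of the four directions $\omega=\pm e^{\pm \mathrm i\alpha}$, $K$ has a holomorphic extension to a neighborhood of the half-strip $\{s+\varrho\omega:0<s\le h,\ \varrho\ge0\}$, and this extension grows at most exponentially as $\varrho\to\infty$, uniformly in $s$;

b) $K$ is integrable, and each derivative $K^{(q)}$, $q\ge 0$, is $O(s^{-M_q})$ as $s\to0^+$ for some $M_q$.

Taking $\alpha$ small shows that the following kernels, and their finite linear combinations, are tame: exponential polynomials, Gaussians, rational functions without poles in $[0,h]$, and gamma kernels $s^{a-1}e^{-bs}$ with $a>0$.

## III. From Forward Completeness to Bounded Reachability Sets

### A. Masking the Recent Past

The next definition requires that a perturbation which ends at time $a$, or which passes through a pointwise delay no later than time $a$, can be made invisible shortly after $a$ by modifying the initial history.

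**Definition III.1.** A delay measure $\mu$ is *maskable* if for every sufficiently small $\eta>0$ there are $c_0,M\ge0$ with the following property. Whenever $-\eta<a<a+\rho<0$, there is a linear map $\mathcal M_{a,\rho}$ that sends each bounded $\mathbb R^d$-valued function $e$ supported in $\bigcup_{i=0}^\ell([-\eta,a]-\tau_i)$ to a bounded function $\psi$ supported in $(-\infty,-\eta]$, in such a way that:

i) $\mu*(e-\psi)=0$ on $[a+\rho,0]$;

ii) $\|\mu*\psi\|_{[-\eta,0]}\le c_0\|e\|$ and $\|\psi\|\le c_0\rho^{-M}\|e\|$;

iii) if $e^k\rightharpoonup0$ and each $e^k$ vanishes on $[-\eta,0]$, then $\|\mathcal M_{a,\rho}e^k\|\to0$.

**Proposition III.2.** *Every maskable delay measure is admissible.*

*Proof.* We repeatedly use that $K*e^k\to0$ uniformly on compact sets when $e^k\rightharpoonup0$. This holds because these functions are equicontinuous and converge pointwise.

Suppose that (2) is FC and lacks BRS. A solution with finite escape time will be constructed.

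*Step 1: an unbounded limit.* There are $t_0<T_1$ and solutions $x^k$, with data $(\xi^k,\phi^k,u^k)$ bounded by some $R$, such that $\|x^k\|_{[t_0,T_1]}\to\infty$. For an integer $m>R$ and large $k$, let $t^k_m\le T_1$ be the first time at which $|x^k|=m$. Up to that time, $|\dot x^k|\le\Lambda_m$ for a constant independent of $k$. Hence $t^k_{m+1}-t^k_m\ge1/\Lambda_{m+1}$.

After a diagonal extraction, $t^k_m\to t_m$ for each $m$, and $t_m$ increases strictly to some $T\in(t_0,T_1]$. By the Arzelà–Ascoli and Banach–Alaoglu theorems, we may also assume that $x^k\to\bar x$ locally uniformly on $[t_0,T)$ and that $\phi^k\rightharpoonup\bar\phi$. The function $\bar x$ is locally Lipschitz. It is unbounded as $t\to T$, since $|\bar x(t_m)|=m$.

Relabel time so that $T=0$. Fix $\eta$ as in Definition III.1, with $-\eta>t_0$ and $\eta<\min_i(\tau_i-\tau_{i-1})$. Let $v^k$ and $\bar v$ be formed as in (2) from $(\phi^k,x^k)$ and $(\bar\phi,\bar x)$, and set

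$$y^k=\mu*v^k,\qquad \tilde y^k=\mu_{\rm p}*v^k+K*\bar v .$$

On compact subsets of $[-\eta,0)$ these functions are bounded uniformly in $k$, and $\tilde y^k-y^k\to0$ uniformly.

Choose a nondecreasing $L:[-\eta,0)\to[1,\infty)$ such that $L(t)$ is a Lipschitz constant of $g$, for times in $[-\eta,t]$ and inputs bounded by $R$, on a ball containing all points within distance $2$ of the values of $(x^k,y^k)$ and $(\bar x,\tilde y^k)$ on $[-\eta,t]$, for all $k$.

*Step 2: a partition.* Set

$$\theta=2^{-M-1},\qquad c_1=1+c_0+\|K\|_1,\qquad c_2=2c_1/\theta,\qquad \gamma=1/(2c_2).$$

On $[-\eta,0)$, the function $l(t)=\min\{|t|/2,\ 1/(8c_2L(t/2))\}$ is positive and nonincreasing. Therefore

$$l_*(t)=\inf_{s\in[-\eta,0)}\big(l(s)+|t-s|/2\big)$$

is positive, $\tfrac12$-Lipschitz and at most $l(t)$. Define $s_0=-\eta$, $\rho_j=l_*(s_j)$, $s_{j+1}=s_j+\rho_j$ and $I_j=[s_j,s_{j+1})$. Then $s_j\uparrow0$, $s_{j+1}\le s_j/2$ and $\rho_{j+1}\ge\rho_j/2$, so that

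$$\rho_jL(s_{j+1})\le\frac1{8c_2},\qquad \rho_j\ge2^{-j}\rho_0.\tag{3}$$

*Step 3: patching the data.* Write $\mathcal M_j=\mathcal M_{s_{j+1},\rho_{j+1}}$. For $e$ supported in $\bigcup_{i=0}^\ell(I_j-\tau_i)$, define on $[-\eta,0)$

$$\mathcal N_je=K*e-\mu*\mathcal M_je .$$

Since $\mu_{\rm p}*e$ vanishes on $[-\eta,0)\setminus I_j$, items i) and ii) give

$$\mathcal N_je=0\ \text{ on }[s_{j+2},0),\qquad\|\mathcal N_je\|\le c_1\|e\|.\tag{4}$$

Let $d_j^k$ equal $v^k-\bar v$ on $\bigcup_{i=1}^\ell(I_j-\tau_i)$ and zero elsewhere. These functions are supported before $-\eta$ and are bounded uniformly in $j$ and $k$. For fixed $j$, $d_j^k\rightharpoonup0$. Moreover, $x^k\to\bar x$ and $g(\cdot,\bar x,\tilde y^k,u^k)-\dot x^k\to0$ uniformly on $I_j$. Using iii), choose $k_j$ so large that $d_j=d_j^{k_j}$ satisfies

$$\|\mathcal M_jd_j\|\le2^{-j},\qquad\|\mathcal N_jd_j\|\le\gamma c_1\theta^j,\tag{5}$$

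and

$$\sup_{t\in I_j}\Big|\int_t^{s_{j+1}}\big[g(s,\bar x,\tilde y^{k_j},u^{k_j})-\dot{\bar x}\big]ds\Big|\le\frac{\gamma\theta^j}4.\tag{6}$$

Define $u=u^{k_j}$ and $\tilde y=\tilde y^{k_j}$ on $I_j$.

*Step 4: solving backward.* For continuous $z:[-\eta,0)\to\mathbb R^n$, let $\|z\|_\theta=\sup_j\theta^{-j}\|z\|_{I_j}$. The set $B=\{z:\|z\|_\theta\le\gamma\}$ is a complete metric space. For $z\in B$, put

$$z_j=1_{I_j}\Pi z,\qquad Y(z)=\sum_j\mathcal N_j(z_j+d_j).$$

By (4), only the terms of index at least $j-1$ contribute on $I_j$. Hence, for $z,z'\in B$,

$$\|Y(z)\|_{I_j}\le2\gamma c_2\theta^j\le1,\qquad \|Y(z)-Y(z')\|_{I_j}\le c_2\theta^j\|z-z'\|_\theta.\tag{7}$$

Define, as an improper integral,

$$(Pz)(t)=-\int_t^0\big[g(s,\bar x+z,\tilde y+Y(z),u)-\dot{\bar x}\big]ds .$$

By (3), (6) and (7), the integral over $[t,s_{j+1})$, for $t\in I_j$, has norm at most $\gamma\theta^j/2$. Since $\theta\le1/2$, the improper integral converges and $Pz\in B$. Likewise, $I_j$ contributes at most $\theta^j\|z-z'\|_\theta/8$ to $Pz-Pz'$, so $\|Pz-Pz'\|_\theta\le\|z-z'\|_\theta/4$.

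Let $z$ be the fixed point of $P$. Then $x=\bar x+z$ is unbounded as $t\to0$ and satisfies

$$\dot x=g(t,x,\tilde y+Y(z),u)\quad\text{on }[-\eta,0).\tag{8}$$

*Step 5: the initial history.* By ii) and (3),

$$\|\mathcal M_jz_j\|\le c_0(2^{j+1}/\rho_0)^M\theta^j=c_0(2/\rho_0)^M2^{-j}.$$

Together with (5), this shows that $\psi=\sum_j\mathcal M_j(z_j+d_j)$ converges in $L^\infty$. Set

$$v=\bar v+\sum_j(z_j+d_j)-\psi .$$

The $d_j$ are carried by disjoint sets, so $v$ is bounded on $[-\eta-\tau,-\eta)$. On $[-\eta,0)$ we have $v=\Pi x$ and

$$\mu*v=\Big[\mu_{\rm p}*\Big(\bar v+\sum_jd_j\Big)+K*\bar v\Big]+\sum_j\mathcal N_j(z_j+d_j)=\tilde y+Y(z).$$

By (8), $x$ solves (2) from time $-\eta$, with a bounded history and a bounded input. It escapes at time $0$, which contradicts FC. ∎

The following proposition is proved in Appendix A.

**Proposition III.3.** *A piecewise smooth delay measure that satisfies the rank condition is maskable.*

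### B. A Necessary Condition

A weak form of masking is unavoidable, whatever the regularity of $K$.

**Definition III.4.** A function $v\in L^\infty((-\infty,0),\mathbb R^d)$ is *silent* if both $v$ and $\mu*v$ vanish on $(-\epsilon,0)$ for some $\epsilon>0$. The measure $\mu$ has the *silent extension property* if there is $\eta>0$ such that every $e\in C_c^\infty((-\eta,0),\mathbb R^d)$ agrees on $(-\eta,0)$ with a silent function.

If the property holds for some $\eta$, it holds for every smaller one.

**Proposition III.5.** *If $\mu$ lacks the silent extension property, there is a time-invariant system (2), with $n=d+5$, a scalar input and $g\in C^\infty$, that is FC but does not have BRS, even for continuous initial conditions. The input can be replaced by the value at $t-\tau$ of one additional state component.*

*Proof. Step 1: choice of tolerances.* Choose inductively numbers $\tau>\eta_1>\eta_2>\cdots$, with $2\eta_{j+1}<\eta_j$, and functions $e_j\in C_c^\infty((-\eta_j,-2\eta_{j+1}),\mathbb R^d)$, such that $e_j$ agrees on $(-\eta_j,0)$ with no silent function. In particular, $e_j\neq0$. Rescale so that $\|e_j\|_{C^j}\le2^{-j}$. Then $E=\sum_je_j\in C_c^\infty(\mathbb R,\mathbb R^d)$.

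Let $\mathcal A_{j,N}$ be the set of $v\in L^\infty((-\infty,0),\mathbb R^d)$ such that $\|v\|\le N$ and $v=\sum_{i\ge j}a_ie_i$ on $(-\eta_j,0)$, for real numbers $a_i$ with $|a_j|\ge1/N$. This set is weak-* compact. It contains no silent function: a silent element would have a last nonzero coefficient $a_i$, and $v/a_i$ would be silent and agree with $e_i$ on $(-\eta_i,0)$. The functionals

$$\Delta_m(v)=\int_{-\eta_m}^0\big(|v|^2+|\mu*v|^2\big)dt$$

are therefore positive on $\mathcal A_{j,N}$. They are also weak-* lower semicontinuous. Hence there are $\varepsilon_m>0$ such that

$$\Delta_m>\varepsilon_m\ \text{ on }\mathcal A_{j,N}\quad\text{whenever }j,N\le m.\tag{9}$$

*Step 2: the system.* Choose smooth functions on $\mathbb R$ as follows:

- $\gamma\ge0$ is positive exactly on $\bigcup_j(-2\eta_{j+1},-\eta_{j+1})$;
- $\beta$ takes values in $[0,1]$, equals $1$ on $(-\infty,1]$ and equals $0$ on $[2,\infty)$;
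- $\Gamma$ is positive and nondecreasing, with $\Gamma(z)\ge z$ and $\Gamma(1/\eta_m)\ge m/\varepsilon_m$.

Consider

$$\begin{aligned}&\dot v=b\,E'(\theta),\qquad \dot\theta=1,\qquad \dot q=u,\qquad \dot b=-\gamma(\theta)\big[q^2+(u^2-1)^2\big],\\ &\dot z=\beta(w)z^2,\qquad \dot w=\Gamma(z)\big[(1+z\theta)^2+b^2+|v|^2+|\mu*v|^2\big].\end{aligned}\tag{10}$$

The pair $(q,b)$ is an adaptation of the chattering example in [10, Section 4].

*Step 3: system (10) is FC.* The equations in the first line form a cascade whose solutions exist globally. Suppose that a maximal solution ends at a finite time, relabeled as $0$. Both $z$ and $w$ are nondecreasing. If $z$ were bounded, $w$ would be bounded too, so $z\to+\infty$. Consequently $w<2$ throughout. From $\dot z\le z^2$ we get $z(t)\ge1/|t|$ near $0$. Since $\dot w$ is integrable, for some $\epsilon>0$,

$$c:=\int_{-\epsilon}^0\Gamma(1/|t|)\big[(1+z\theta)^2+b^2+|v|^2+|\mu*v|^2\big]dt<\infty.\tag{11}$$

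The weight in (11) is not integrable, so $\theta(0)=0$, $b(0)=0$ and $v(0)=0$. Thus $\theta(t)=t$ and

$$b(t)=\int_t^0\gamma(s)\big[q^2+(u^2-1)^2\big]ds .$$

This is positive for $t<0$, because $q=0$ and $|\dot q|=1$ cannot both hold almost everywhere on an interval. On $[-\eta_i,-2\eta_{i+1}]$, with $i$ large, $b$ is therefore a constant $a_i>0$. Integrating $\dot v$ backward from $0$ gives $v=\sum_{i\ge j}a_ie_i$ on $(-\eta_j,0)$ for some $j$.

Extended by zero before its initial history, $v$ thus belongs to some $\mathcal A_{j,N}$. However, (11) gives $\Delta_m(v)\le c\,\varepsilon_m/m$ for large $m$. This contradicts (9).

*Step 4: system (10) lacks BRS.* Start at time $0$ with $\theta=-\tau$, $z=1/\tau$, and all other components and the history equal to zero. Take continuous approximations $u^k$ of increasingly fast square waves, such that $|u^k|\le1$, $\int_0^tu^k\to0$ uniformly on $[0,\tau]$ and $\int_0^\tau((u^k)^2-1)^2\to0$.

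Then $q$, $b$, $v$ and $\mu*v$ tend to zero uniformly on $[0,\tau]$. By continuous dependence, $(z,w)$ converges on compact subsets of $[0,\tau)$ to the solution $(1/(\tau-t),0)$ of the limit equations. The solutions are therefore not uniformly bounded on $[0,\tau]$.

Finally, add the equation $\dot\zeta=0$ and replace $u(t)$ by $\zeta(t-\tau)$. Step 3 is unaffected, and the functions $u^k$ of Step 4 become initial histories of $\zeta$. ∎

For tame kernels, the silent extension property has an algebraic consequence, proved in Appendix B.

**Proposition III.6.** *Let $K$ be tame on $(0,h]$. If $C\delta_h+1_{(0,h)}K\,ds$ has the silent extension property, then the column space of*

$$\Sigma(\lambda)=C-\sum_{q\ge0}K^{(q)}(h)\lambda^{-q-1}$$

*is rational.*

### C. Characterization of Admissible Delays

The main results can now be stated.

**Theorem III.7.** *Let $\mu$ be piecewise smooth and satisfy the rank condition, and let $g$ satisfy Assumption II.1. The following are equivalent for system (2):*

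*a) it is FC;*

*b) it has BRS;*

*c) it has BRS for continuous initial conditions.*

*Proof.* Propositions III.2 and III.3 give a)⇒b), and b)⇒c) is immediate.

The proof of c)⇒a) is an approximation argument, as in [9]. Let $x$ be the maximal solution with data $(\xi,\phi,u)$, and let $T>t_0$. Choose uniformly bounded continuous $\phi^k$ with $\phi^k(0)=\Pi\xi$ and $\|\phi^k-\phi\|_1\to0$. By c), the corresponding solutions $x^k$ have a common bound on $[t_0,T]$. On any interval $[t_0,T']\subset[t_0,T]$ on which $x$ exists, there is $c$ such that

$$|x^k(t)-x(t)|\le c\|\phi^k-\phi\|_1+c\int_{t_0}^t|x^k-x|\,ds .$$

By Gronwall's lemma, $x^k\to x$ there. Hence $x$ obeys the same bound and cannot escape in $[t_0,T]$. ∎

Consider now any finite collection of pointwise delays and of distributed delays with tame kernels. Grouping the terms according to their maximum delay gives $\mu*v=(y_1,\dots,y_\ell)$, where

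$$y_i(t)=A_iv(t-\tau_i)+\int_0^{\tau_i}K_i(s)v(t-s)\,ds,\qquad K_i\text{ tame on }(0,\tau_i].\tag{12}$$

Rows of $A_i$ or $K_i$ may be zero, so pointwise and distributed terms can enter $g$ as separate arguments.

**Theorem III.8.** *For a delay measure of the form (12), the following are equivalent:*

*a) $\mu$ is admissible;*

*b) every FC, time-invariant system (2) with $n=d+5$, a scalar input and $g\in C^\infty$ has BRS;*

*c) for each $i$, the column space of $\ \Sigma_i(\lambda)=A_i-\sum_{q\ge0}K_i^{(q)}(\tau_i)\lambda^{-q-1}$ is rational;*

*d) $\mu$ satisfies the rank condition.*

*Proof.* The implication a)⇒b) is trivial, and d)⇒a) follows from Theorem III.7. Let $\mu_i$ be the block of $\mu$ that produces $y_i$.

If b) holds, $\mu$ has the silent extension property by Proposition III.5. So does each $\mu_i$, and Proposition III.6 gives c).

Assume c). The symbol of $\mu_i$ is $\Sigma_i$ at $\tau_i$ and zero at the other positive delays, so $J=\operatorname{diag}(\Sigma_1,\dots,\Sigma_\ell)$. The left null space of $\Sigma_i$ is spanned by polynomial rows $\pi$. For such a row, $\pi(D)\mu_i$ has zero symbol at $\tau_i$. It therefore has no Dirac terms there, and the analytic function $\pi(D)K_i$ has zero Taylor series at $\tau_i$. Thus $\pi(D)\mu_i=0$ on $(0,\infty)$, which proves d). ∎

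**Corollary III.9.** *Let $k$ be a tame scalar kernel on $(0,h]$ and let $\mathcal D\subset(0,\infty)$ be finite. Consider the systems*

$$\dot x(t)=g\Big(t,x(t),(x(t-\sigma))_{\sigma\in\mathcal D},\int_0^hk(s)x(t-s)ds,\,u(t)\Big),\tag{13}$$

*of any dimension, with $g$ satisfying Assumption II.1. FC implies BRS for all of them if and only if $h\notin\mathcal D$ or $k$ is an exponential polynomial. Otherwise, the implication fails for a smooth, time-invariant, input-free system in $\mathbb R^7$.*

*Proof.* Let $\hat k=\sum_qk^{(q)}(h)\lambda^{-q-1}$. For a polynomial $\chi$, the series $\chi\hat k$ is a polynomial exactly when $\chi(D)k$ has zero Taylor series at $h$. Hence $\hat k$ is rational if and only if $k$ is an exponential polynomial.

The symbol at each $\sigma\in\mathcal D\setminus\{h\}$ is the identity $I$. If $h\notin\mathcal D$, the symbol at $h$ is $-\hat kI$, whose column space is rational. If $h\in\mathcal D$, it is $\begin{bmatrix}I\\-\hat kI\end{bmatrix}$, whose column space is rational exactly when $\hat k$ is.

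Theorem III.8 with $d=n$ gives sufficiency. In the remaining case $\tau=\max\mathcal D$, and Propositions III.6 and III.5 with $d=1$ give the counterexample. ∎

### D. Discussion

Corollary III.9 proves the claims made about (1). In particular, affinity in the pointwise delayed values cannot simply be dropped from the class of systems treated in [9]. For a gamma kernel truncated at one of the pointwise delays, FC implies BRS for every $g$ exactly when the shape parameter is an integer.

Two distributed delays can interfere in the same way. For scalar $v$, the pair

$$\int_0^{h_1}v(t-s)\,ds,\qquad\int_0^{h_2}\frac{v(t-s)}{1+s}\,ds$$

is admissible if and only if $h_1\ne h_2$, although each integral is admissible on its own.

Theorem III.7 also has a consequence for stability. For time-invariant input-free systems on the space of continuous histories, global asymptotic stability of the origin together with BRS implies uniform global asymptotic stability [3, Theorem 1]. Under the hypotheses of Theorem III.7, FC can replace BRS in this statement.

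Tameness cannot be weakened to analyticity in Theorem III.8. Let $\mu*v$ consist of $v(t-1)$ and $\int_0^1k(s)v(t-s)ds$, with $k(s)=1/(2+\cos4\pi s)$. Since $k$ has period $1/2$, Definition III.1 is satisfied by $\psi=(1_{[-\eta,0]}e)(\cdot+1/2)$. Thus $\mu$ is admissible, although $k$ is not an exponential polynomial.

Linearity of the distributed terms matters as well. In (10), take $d=1$, any nonzero $e_j$ with the stated supports and scaling, and $\Gamma(z)=e^z$. Replace $|\mu*v|^2$ by $\int_0^\tau v(t-s)^2ds$. Finite escape would force this integral to vanish at the escape time, contradicting $a_i>0$. The resulting system is therefore FC, and it lacks BRS by Step 4 of the proof of Proposition III.5.

Finally, the present results do not contain those of [9], which allow rough and time-varying kernels in exchange for restrictions on the nonlinearity.

## IV. Conclusions

For systems with inputs and piecewise smooth, linear, time-invariant delay operators, a rank condition ensures that forward completeness for essentially bounded initial conditions implies bounded reachability sets, whatever the locally Lipschitz nonlinearity. For truncated tame kernels the condition is also necessary, and it can be checked separately at each delay. For general integrable kernels, maskability is sufficient and the silent extension property is necessary. An exact criterion in that generality, and the treatment of time-varying kernels with arbitrary nonlinearities, remain open.

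## Appendix: Proofs Concerning the Delay Operator

### A. Proof of Proposition III.3

Let $r=\operatorname{rank}J$. If $r=0$, the rank condition gives $\chi(D)\mu=0$ on $(0,\infty)$ for some nonzero scalar polynomial $\chi$. Since $\mu$ has bounded support, $\mu=0$, and $\psi=0$ works. Assume from now on that $r\ge1$.

*Step 1: a normal form.* This step is the usual selection of inputs and outputs of a linear differential system [11]. By the rank condition, the column space of $J$ has a basis forming a rational $p\times r$ matrix. Select an $r\times r$ submatrix whose determinant has maximal degree at infinity, reorder the rows so that it comes first, and multiply on the right by its inverse. By Cramer's rule, the basis becomes $\begin{bmatrix}I\\Q/\chi\end{bmatrix}$, with $Q$ a polynomial matrix, $\chi$ a scalar polynomial and $\deg Q\le\deg\chi$. If $r=p$, the block $Q$ is absent.

The rows of $[-Q\ \ \chi I]$ annihilate $J$. They are therefore combinations of relations over $\mathbb F$, and hence over $\mathbb R(\lambda)$. After multiplying $Q$ and $\chi$ by a common scalar polynomial, these rows are relations and $\nu:=\deg\chi\ge1$.

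Let $\mu^\circ$ consist of the first $r$ rows of $\mu$. Its symbol matrix $J^\circ$ has full row rank, and

$$\chi(D)\mu=U(D)\mu^\circ\ \text{ on }(0,\infty),\qquad U=\begin{bmatrix}\chi I\\Q\end{bmatrix},\quad\deg U\le\nu.\tag{14}$$

*Step 2: the history as a control.* We claim that there is $N\ge\nu$ such that, for every small $\eta$, there is a bounded linear map $S:C^N([-\eta,0],\mathbb R^r)\to L^\infty$, with $Sf$ supported in $(-\infty,-\eta]$ and

$$\mu*Sf=U(D)f\quad\text{on }[-\eta,0].\tag{15}$$

Take a right inverse of $J^\circ$ over $\mathbb F$ and discard its negative powers of $\lambda$. Since $J^\circ$ contains no positive powers, this yields $d\times r$ polynomial matrices $B_i$ with

$$\sum_{i=1}^\ell J_i^\circ B_i=I+O(\lambda^{-1}).$$

The left-hand side is the symbol at $0$ of $\sum_i\mu^\circ(\tau_i+\cdot)*B_i(D)\delta_0$. Let $\eta_0=\min_i(\tau_i-\tau_{i-1})/8$. On $(-4\eta_0,4\eta_0)$, this distribution thus equals $I\delta_0+\Omega$, where $\Omega$ is smooth with bounded derivatives on each side of $0$.

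Fix $\eta<\eta_0$ with $3\eta\|\Omega\|\le1/2$, and put $N=\nu+\max_i\deg B_i$. Extend $f$ to $C^N(\mathbb R)$ by a bounded linear operator. Let $\zeta$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[-\eta,0]$ and supported in $(-2\eta,\eta)$. By the contraction principle,

$$\varphi+\zeta\,(\Omega*\varphi)=\zeta f$$

has a unique continuous solution supported in $[-2\eta,\eta]$. Convolution with $\Omega$ gains one derivative, so induction gives $\varphi\in C^N$, with norm bounded by a constant times $\|f\|_{C^N}$. Set

$$\psi_0(t)=\sum_{i=1}^\ell(B_i(D)\varphi)(t+\tau_i),\qquad Sf=\chi(D)\psi_0 .$$

On $[-\eta,0]$ we have $\mu^\circ*\psi_0=\varphi+\Omega*\varphi=f$. Since $\psi_0$ is supported strictly before $-\eta$, only positive lags occur in this convolution. Hence (14) gives (15).

*Step 3: the masks.* By linearity, it suffices to treat $e$ supported in $[-\eta,a]-\tau_i$ for one $i\in\{0,\dots,\ell\}$. Below, $c$ denotes constants independent of $a$, $\rho$ and $e$.

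Solve $\chi(D)w_0=e$ with $w_0=0$ to the right of $a-\tau_i$. Multiply $w_0$ by a fixed smooth function that vanishes before $-3\eta-\tau_i$ and equals $1$ after $-2\eta-\tau_i$. The product $w$ satisfies

$$\chi(D)w=e-\tilde e,\qquad \|w\|_{W^{\nu,\infty}}+\|\tilde e\|\le c\|e\| .$$

Here $\tilde e$ is supported in $[-3\eta,-2\eta]-\tau_i$ and involves only derivatives of $w_0$ of order less than $\nu$. Define

$$F=\mu^\circ*w,\qquad y=\chi(D)F=\mu^\circ*(e-\tilde e).$$

Then $\|F\|_{W^{\nu,\infty}}+\|y\|\le c\|e\|$.

For $t\in(a,0]$, these convolutions involve only lags in $[\tau_i+t-a,\ \tau_i+3\eta]$. These lags are positive, and $\mu$ is a smooth function there. Hence $F$ and $y$ are smooth on $(a,0]$, and (14) gives

$$\mu*(e-\tilde e)=U(D)F\quad\text{on }(a,0].\tag{16}$$

Let $\beta$ be a rescaled smooth step with values in $[0,1]$, equal to $0$ before $a+\rho/2$ and to $1$ after $a+\rho$. By Definition II.4, there is $M$, independent of $a$ and $\rho$, such that $\|\beta y\|_{C^N[-\eta,0]}\le c\rho^{-M}\|e\|$.

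Let $f$ solve $\chi(D)f=\beta y$ on $[-\eta,0]$, with the same derivatives of order less than $\nu$ at $0$ as $F$. Then

$$f=F\text{ on }[a+\rho,0],\qquad\|f\|_{C^\nu}\le c\|e\|,\qquad\|f\|_{C^N}\le c\rho^{-M}\|e\|.\tag{17}$$

Define $\mathcal M_{a,\rho}e=\psi:=\tilde e+Sf$.

Item i) of Definition III.1 follows from (15)–(17). On $[-\eta,0]$ we have $\mu*\psi=\mu*\tilde e+U(D)f$. Since $\deg U\le\nu$, (17) gives both bounds in item ii).

For item iii), fix $a$ and $\rho$, and let $e^k\rightharpoonup0$. By variation of constants, the derivatives of $w_0^k$ of order less than $\nu$ tend to zero locally uniformly. Hence $\|\tilde e^k\|\to0$, and the Cauchy data of $F^k$ at $0$ tend to zero. Also $\beta y^k\to0$ in $C^N[-\eta,0]$, because it is the integral of $e^k-\tilde e^k$ against a smooth kernel. Therefore $f^k\to0$ in $C^N$ and $\|\psi^k\|\to0$. ∎

### B. Proof of Proposition III.6

Two classical facts are used.

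- *Titchmarsh's theorem* [12, Theorem 4.3.3]: for nonzero compactly supported scalar distributions on $\mathbb R$, the left endpoints of the supports add under convolution.
- *Watson's lemma* [13]: if $f$ is smooth and of at most exponential growth on $[0,\infty)$, its Laplace transform has the asymptotic expansion $\sum_qf^{(q)}(0)\lambda^{-q-1}$ as $\lambda\to\infty$, uniformly in each sector $\operatorname{Re}\lambda\ge c|\lambda|$ with $c>0$.

Minors of matrices of measures are computed with convolution as the product. On an interval $[0,b)$, the measures $a\delta_0+f$ with $f$ analytic on $[0,b)$ form a ring under convolution. The *formal transform*

$$a\delta_0+f\ \mapsto\ a+\sum_{q\ge0}f^{(q)}(0)\lambda^{-q-1}$$

is an injective ring homomorphism, for real or complex coefficients. It is denoted by a hat.

*Step 1: reversing time.* Let $\kappa(s)=K(h-s)$ and $H=C\delta_0+1_{[0,h)}\kappa$. Then $\hat H(\lambda)=\Sigma(-\lambda)$, so it suffices to show that the column space of $\hat H$ is rational.

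Let $r=\operatorname{rank}\hat H$. The case $r=0$ is trivial, so assume $r\ge1$. Choose sets $\mathsf a$ of $r$ rows and $\mathsf b$ of $r$ columns such that $\det\hat H_{\mathsf{ab}}\ne0$. Then $0$ belongs to the support of $\det H_{\mathsf{ab}}$, while all minors of $H$ of order $r+1$ vanish on $[0,h)$.

Take $\eta<h$ as in Definition III.4, and a nonzero scalar $e\in C_c^\infty(0,\eta)$ with $\epsilon_0:=\min\operatorname{supp}e<\eta/r$. Apply the silent extension property to $e(-t)$ times each coordinate vector, and reverse time. This gives a bounded $d\times d$ matrix function $V$, zero for negative arguments, and $\epsilon\in(0,\epsilon_0)$, such that

$$V=eI\ \text{ on }(0,\eta),\qquad W:=H*V=0\ \text{ on }(h,h+\epsilon).$$

Let $V^+(t)=1_{(0,\infty)}(t)V(h+t)$. Splitting $V$ at $h$ gives

$$\Phi(t):=\int_{\epsilon_0}^h\kappa(h-s+t)V(s)\,ds=-(H*V^+)(t),\qquad0<t<\epsilon.\tag{18}$$

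The function $\Phi$ is holomorphic near $0$. By (18) and multilinearity, all minors of order $r+1$ of $[H\ \ \Phi]$ vanish near $0$. Therefore

$$\operatorname{rank}[\hat H\ \ \hat\Phi]=r.\tag{19}$$

*Step 2: Laplace transforms along four rays.* Let $\omega$ be one of the four directions of Definition II.6, a set that is invariant under $\omega\mapsto-\omega$. Both $\kappa$ and $\Phi$ extend analytically along the ray $\omega[0,\infty)$, with at most exponential growth.

The matrix $[\,C\delta_0+\omega\kappa(\omega\,\cdot)\ \ \ \omega\Phi(\omega\,\cdot)\,]$ has formal transform $[\hat H\ \ \hat\Phi](\lambda/\omega)$. By (19) and analyticity, its minors of order $r+1$ vanish on all of $[0,\infty)$. Taking Laplace transforms, the matrices

$$F_\omega(\lambda)=C+\int_0^{\omega\infty}e^{-\lambda t}\kappa(t)\,dt,\qquad G_\omega(\lambda)=\int_0^{\omega\infty}e^{-\lambda t}\Phi(t)\,dt$$

satisfy $\operatorname{rank}[F_\omega\ \ G_\omega]\le r$ whenever $\operatorname{Re}(\omega\lambda)$ is large. For such $\lambda$ and for $s\in[\epsilon_0,h]$, Cauchy's theorem on the half-strip gives

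$$\int_0^{\omega\infty}e^{-\lambda t}\kappa(h-s+t)\,dt=e^{\lambda(h-s)}\Big[F_\omega(\lambda)-C-\int_0^{h-s}e^{-\lambda t}\kappa(t)\,dt\Big].$$

Multiply by $V(s)$ and integrate over $s$ to obtain

$$G_\omega=e^{\lambda h}(F_\omega\tilde V-\tilde W),\qquad \tilde V=\int_0^he^{-\lambda s}V(s)\,ds,\quad\tilde W=\int_0^he^{-\lambda s}W(s)\,ds .$$

Consequently,

$$\operatorname{rank}[F_\omega(\lambda)\ \ \tilde W(\lambda)]\le r\quad\text{for large }\operatorname{Re}(\omega\lambda).\tag{20}$$

The matrix $\tilde W$ is entire and does not depend on $\omega$.

*Step 3: rationality.* The function $\det\tilde W_{\mathsf{ab}}$ is the Laplace transform of $\det(1_{[0,h]}W)_{\mathsf{ab}}$. On $(-\infty,\eta)$, the latter coincides with $e^{*r}*\det H_{\mathsf{ab}}$. By Titchmarsh's theorem, the support of this convolution begins at $r\epsilon_0<\eta$. Hence $\det\tilde W_{\mathsf{ab}}\not\equiv0$. With $\bullet$ denoting all rows, the matrix

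$$R=\tilde W_{\bullet\mathsf b}\,\tilde W_{\mathsf{ab}}^{-1}$$

is therefore meromorphic in $\mathbb C$.

The four sectors $\operatorname{Re}(\omega\lambda)\ge\min\{\sin\alpha,\cos\alpha\}|\lambda|$ cover the plane. In each of them, $F_\omega$ has the asymptotic expansion $\hat H$ by Watson's lemma. In particular, $(F_\omega)_{\mathsf{ab}}$ is invertible there for large $|\lambda|$. By (20), wherever $\tilde W_{\mathsf{ab}}$ is also invertible, the columns of $(F_\omega)_{\bullet\mathsf b}$ and $\tilde W_{\bullet\mathsf b}$ span the same space. Thus

$$R=(F_\omega)_{\bullet\mathsf b}\,(F_\omega)_{\mathsf{ab}}^{-1}$$

for large $|\lambda|$ in that sector.

It follows that $R$ has the asymptotic expansion $\hat H_{\bullet\mathsf b}\hat H_{\mathsf{ab}}^{-1}$, uniformly in all directions. So $R$ has finitely many poles and polynomial growth at infinity, and is therefore rational. Its Laurent series at infinity is $\hat H_{\bullet\mathsf b}\hat H_{\mathsf{ab}}^{-1}$, which has real coefficients and whose columns form a basis of the column space of $\hat H$. ∎

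## References

[1] A. Mironchenko and F. Wirth, "Characterizations of input-to-state stability for infinite-dimensional systems," *IEEE Trans. Automat. Control*, vol. 63, no. 6, 2018.

[2] A. Chaillet, I. Karafyllis, P. Pepe, and Y. Wang, "The ISS framework for time-delay systems: a survey," *Math. Control Signals Systems*, vol. 35, 2023.

[3] I. Karafyllis, P. Pepe, A. Chaillet, and Y. Wang, "Is global asymptotic stability necessarily uniform for time-invariant time-delay systems?" *SIAM J. Control Optim.*, vol. 60, no. 6, pp. 3237–3261, 2022.

[4] A. Mironchenko, "Lyapunov criteria for robust forward completeness of distributed parameter systems," *Systems Control Lett.*, 2023. arXiv:2208.01419.

[5] P. Bachmann and A. Mironchenko, "Lyapunov characterization of boundedness of reachability sets for infinite-dimensional systems," arXiv:2603.04190, 2026.

[6] Y. Lin, E. D. Sontag, and Y. Wang, "A smooth converse Lyapunov theorem for robust stability," *SIAM J. Control Optim.*, vol. 34, no. 1, pp. 124–160, 1996.

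[7] J. L. Mancilla-Aguilar and H. Haimovich, "Forward completeness does not imply bounded reachability sets and global asymptotic stability is not necessarily uniform for time-delay systems," *Automatica*, 2024. arXiv:2308.07130.

[8] L. Brivadis, A. Chaillet, A. Mironchenko, and F. Wirth, "Forward completeness implies bounded reachable sets for time-delay systems on the state space of essentially bounded measurable functions," *IEEE Control Syst. Lett.*, vol. 8, 2024. arXiv:2403.06543.

[9] H. Haimovich and J. L. Mancilla-Aguilar, "Time-delay systems with discrete and distributed delays: discontinuous initial conditions and reachability sets," arXiv preprint, March 2026.

[10] B. Ingalls, E. D. Sontag, and Y. Wang, "An infinite-time relaxation theorem for differential inclusions," *Proc. Amer. Math. Soc.*, vol. 131, no. 2, pp. 487–499, 2003.

[11] J. W. Polderman and J. C. Willems, *Introduction to Mathematical Systems Theory: A Behavioral Approach*. Springer, 1998.

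[12] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer, 1990.

[13] F. W. J. Olver, *Asymptotics and Special Functions*. Academic Press, 1974.
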